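\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sqw}{\operatorname{sq}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Robust Boundary Tracking for the Heat Equation:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heat equation under boundary PI control with an integrated relay is considered. Guti\'errez-Oribio, Orlov, Stefanou and Plestan stated that, for suitable PI gains, its tracking error dynamics are globally exponentially stable whenever the relay gain $\lambda_3$ exceeds the Lipschitz constant $L$ of the disturbance. This statement is shown to be false, so it has no proof at full strength. For all admissible PI gains and $0<\lambda_3\le\frac54L$, some admissible disturbance sustains a periodic tracking error. Moreover, for no $\lambda_3>0$ is the norm of the closed-loop state bounded by a fixed multiple of its initial value. A corrected theorem is then proved for the same controller and disturbances: if $\lambda_3\ge\frac53L$, every solution decays at a uniform exponential rate, with a prefactor that is H\"older, rather than linear, in a small initial norm. The proof uses an energy balance and one estimate between zeros of the measured error. The range $\frac54L<\lambda_3<\frac53L$ is left open.
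\end{abstract}

\section{INTRODUCTION}

Integral action removes a constant disturbance from the boundary input of a heat process. To remove a disturbance that is only Lipschitz in time, it is natural to place a relay inside the integrator, which also keeps the applied heat flux continuous.

This was done in \cite{PO} with a twisting algorithm, which uses the boundary temperature and its time derivative. Other designs build a sliding variable from the distributed state \cite{BMP} or estimate the disturbance \cite{HP}. The controller of \cite{GOSP} is simpler, since it consists of PI feedback and an integrated relay acting on the boundary error alone. The main result of that work, \cite[Theorem 3]{GOSP}, asserts global exponential stability as soon as the relay gain $\lambda_3$ exceeds the disturbance rate $L$.

In this paper, that assertion is disproved and then repaired. The obstruction is that, at high frequencies, the path from the relay to the measured error acts as an integrator of order $3/2$. Its phase lag lets a disturbance weaker than the relay keep an oscillation alive when $\lambda_3\le\frac54L$. Exponential decay is recovered when $\lambda_3\ge\frac53L$, with a prefactor that is necessarily nonlinear in the initial norm. The lower bound that \cite{GOSP} places on the integral gain is relaxed to positivity.

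Several ingredients come from earlier work. The energy functional is of the type used in \cite{PO}. The periodic motion is found by the method of Tsypkin \cite{Ts}: the response to a square wave is computed, and the switching conditions are then checked. Exponential decay is deduced from an integral bound as in \cite{Da}. Fractional integrals of a relay have been analysed between zero crossings in \cite{MPS}, where the memory of the integral is reset at the crossings; the memory of a heat process cannot be reset. Related frequency-domain criteria for nonlinearities with monotone bounds are given in \cite{HCA}. The step that appears to be new in the stability proof is Lemma~\ref{l:key}, by which heat dissipation takes over the role of the derivative feedback of \cite{PO}.

Section~\ref{s:prob} recalls the closed loop and the statement in question. The counterexamples are given in Section~\ref{s:neg}. The corrected theorem is proved in Section~\ref{s:pos}, which does not depend on them. Section~\ref{s:con} concludes.

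\noindent\textbf{Notation:} $\|\cdot\|$ is the norm of $L^2=L^2(0,1)$, $\langle g,h\rangle=\int_0^1gh\,dx$, and $H^1=H^1(0,1)$. Bilinear forms are extended to complex functions without conjugation. The sign is multivalued, with $\sign0=[-1,1]$. The letter $C$ denotes constants that depend only on the plant parameters and the gains.

\section{PROBLEM STATEMENT}
\label{s:prob}

The deviation $\tilde u$ of the temperature from its planned profile is governed in \cite{GOSP} by
\begin{equation}
\begin{split}
\tilde u_t&=d\tilde u_{xx},\qquad \tilde u_x(0,t)=0,\\
\tilde u_x(D,t)&=-\tfrac{\lambda_1}{D_n}\tilde u(D,t)+\delta,\\
\dot\delta&\in-\lambda_2\tilde u(D,t)-\lambda_3\sign\tilde u(D,t)+\dot\varphi .
\end{split}
\label{e:orig}
\end{equation}
Here $0<d\le d_M$ is the diffusivity, $D\ge D_m>0$ is the length, and $D_n>0$ is the nominal length. The disturbance $\varphi$ is Lipschitz with $|\dot\varphi|\le L$, and $\delta$ is the sum of $\varphi$ and the integrator state. The output tracking error is $\tilde u(0,t)$.

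According to \cite[Theorem 3]{GOSP}, system \eqref{e:orig} is globally exponentially stable in $L^2(0,D)\times\mathbb R$, for all such $\varphi$, if
\begin{equation}
\lambda_1>D_n/D_m,\qquad\lambda_2>d_M,\qquad\lambda_3>L.
\label{e:old}
\end{equation}
The argument given there bounds a term $-c\,\tilde u(D,t)\delta$, $c>0$, from above by $-\frac c2(\tilde u^2(D,t)+\delta^2)$. Young's inequality gives the opposite bound.

From now on, the PI gains are only required to satisfy
\begin{equation}
\lambda_1\ge D_n/D_m,\qquad\lambda_2>0.
\label{e:PI}
\end{equation}
Set $u(x,t)=\tilde u(Dx,D^2t/d)$. In the new time, multiply $\delta$ by $D$ and $\lambda_2,\lambda_3,L,\dot\varphi$ by $D^3/d$. The names are kept, except that the rescaled $\dot\varphi$ is called $f$. The ratio $\lambda_3/L$ is unchanged. With
\begin{gather*}
k=\lambda_1D/D_n\ge1,\qquad y(t)=u(1,t),\\
a(g,h)=\langle g_x,h_x\rangle+kg(1)h(1),\qquad a(h)=a(h,h),
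\end{gather*}
the weak form of \eqref{e:orig} is
\begin{gather}
\tfrac{d}{dt}\langle u,h\rangle+a(u,h)=\delta\,h(1)\quad\forall h\in H^1,\label{e:u}\\
\dot\delta=w:=-\lambda_2y-\lambda_3\sigma+f,\label{e:w}
\end{gather}
where $\sigma(t)\in\sign y(t)$ is measurable and $|f|\le L$. A \emph{solution} consists of $u\in C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$ and a locally absolutely continuous $\delta$ satisfying these equations. The norm used in \cite{GOSP} is equivalent to
\[
\Gamma(t)=\big(\|u(\cdot,t)\|^2+\delta^2(t)\big)^{1/2}.
\]
Since $k\ge1$, Poincar\'e's inequality gives
\begin{equation}
h(1)^2\le a(h),\qquad\|h\|^2\le2a(h).
\label{e:poin}
\end{equation}

The following case of Lions' theorem \cite[Theorem 10.9]{Br} is used. For every initial state in $L^2$ and every input $\delta\in L^2(0,T)$, the linear equation \eqref{e:u} has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$, and $\frac12\frac d{dt}\|u\|^2=-a(u)+\delta y$.

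Let $A$ be the positive self-adjoint operator of the form $a$, with eigenvalues $\mu_n$ and orthonormal eigenfunctions $e_n$. Note that $\mu_n\langle1,e_n\rangle=a(1,e_n)=ke_n(1)$.

\begin{lemm}\label{l:reg}
Along any solution, $z=u_t$ belongs to $C((0,\infty);L^2)\cap L^2_{\rm loc}((0,\infty);H^1)$. On $(0,\infty)$, $y$ is locally absolutely continuous, $\dot y=z(1,\cdot)$, and
\begin{gather}
\tfrac d{dt}\langle z,h\rangle+a(z,h)=w\,h(1)\quad\forall h\in H^1,\label{e:z}\\
\|z(\cdot,t)\|\le C\,\Gamma(0)/t+\|w\|_{L^2(0,t)},\label{e:smooth}\\
\delta=ky+\langle z,1\rangle,\qquad\max_x|u|\le|y|+\|z\|.\label{e:flux}
\end{gather}
\end{lemm}

\begin{proof}
The coefficients $u_n=\langle u,e_n\rangle$ obey $\dot u_n=-\mu_nu_n+e_n(1)\delta$, and $\dot\delta=w\in L^2_{\rm loc}[0,\infty)$. Differentiating gives
\[
z=-Ae^{-tA}\big(u(\cdot,0)-\delta(0)/k\big)+\hat z,
\]
where $\hat z$ solves \eqref{e:z} with zero initial state. The regularity and \eqref{e:z} follow. So does \eqref{e:smooth}, because $\|Ae^{-tA}\|\le1/t$ and $\frac d{dt}\|\hat z\|^2\le-2\hat z(1,t)^2+2w\hat z(1,t)\le w^2$. Finally, \eqref{e:flux} follows from \eqref{e:u} with $h=1$, and from $u_{xx}=z$, $u_x(0,t)=0$.
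\end{proof}

\begin{rem}
Existence of solutions is assumed in \cite{GOSP}, and can be seen as follows. Fix the initial state and $f$, and let $\sigma$ range over the unit ball $\mathcal B$ of $L^\infty(0,T)$, with the weak $L^2$ topology. The linear system \eqref{e:u}, \eqref{e:w} defines a bounded affine map $\sigma\mapsto\delta\in H^1(0,T)$. By compact embedding, $\sigma\mapsto y\in L^2(0,T)$ is weak-to-strong continuous. Thus $\sigma\mapsto\{\sigma'\in\mathcal B:\sigma'y=|y|\}$ has a closed graph and nonempty convex values in the compact convex set $\mathcal B$. It has a fixed point by the Kakutani--Fan--Glicksberg theorem, and the construction can be repeated from time $T$. Uniqueness is not needed below.
\end{rem}

Both the counterexample and the stability proof use the frequency response of \eqref{e:u}. For $\omega>0$ and $\rho=\sqrt{i\omega}$, let
\[
G(\omega)=\frac1{k+\rho\tanh\rho},\qquad\Psi(x)=G(\omega)\frac{\cosh\rho x}{\cosh\rho}.
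\]
Then $\Psi(1)=G$, and integration by parts gives
\begin{equation}
a(h,\Psi)+i\omega\langle h,\Psi\rangle=h(1),\qquad a(\overline\Psi,\Psi)=\re G.
\label{e:Psi}
\end{equation}
The second identity is the real part of the first with $h=\overline\Psi$.

\section{COUNTEREXAMPLES}
\label{s:neg}

\subsection{Disturbance-free tracking}

The usual estimate $\Gamma(t)\le Ce^{-\alpha t}\Gamma(0)$ fails even without a disturbance.

\begin{thm}\label{t:lin}
Let \eqref{e:PI} hold, $\lambda_3>0$ and $\varphi\equiv0$. There is no constant $C$ such that $\Gamma(t)\le C\,\Gamma(0)$ for all solutions and all $t\ge0$.
\end{thm}

\begin{proof}
Start from $u\equiv\varepsilon>0$, $\delta=k\varepsilon$. Expanding $u-\varepsilon$ in eigenfunctions,
\[
y(t)=\varepsilon+\int_0^tK(t-s)\big(\delta(s)-k\varepsilon\big)\,ds,
\]
where $K(t)=\sum_ne_n(1)^2e^{-\mu_nt}\ge0$ has the finite integral $a(1)/k^2=1/k$. The supposed bound would give $|\delta|\le C\varepsilon$, and hence $y>0$ on an interval $[0,t_1]$ independent of $\varepsilon$. By \eqref{e:w}, $\delta(t_1)\le k\varepsilon-\lambda_3t_1$, which contradicts $|\delta|\le C\varepsilon$ for small $\varepsilon$.
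\end{proof}

\subsection{Tracking under disturbances}

A weaker definition of exponential stability does not save the tuning \eqref{e:old}, because convergence itself may fail.

\begin{thm}\label{t:per}
Let \eqref{e:PI} hold and $0<\lambda_3\le\frac54L$. Then, for some periodic $\varphi$ with $|\dot\varphi|\le L$, system \eqref{e:orig} has a periodic solution with $\tilde u(0,\cdot)\not\equiv0$.
\end{thm}

\begin{proof}
Sums in this proof run over odd $n\ge1$. Let $\sqw\theta=\frac4\pi\sum\frac1n\sin n\theta$ be the square wave with the sign of $\sin\theta$.

\emph{Response to a square wave.} Consider \eqref{e:u} with $\dot\delta=-\lambda_2y+v$, and put $P(\omega)=(i\omega/G(\omega)+\lambda_2)^{-1}$. Then $(i\omega)^{3/2}P(\omega)\to1$ as $\omega\to\infty$. The input $v=e^{i\omega t}$ admits the response
\[
\delta=(P/G)e^{i\omega t},\qquad u=\delta\Psi,\qquad y=Pe^{i\omega t}.
\]
For large $\omega$, $P/G=O(1/\omega)$ and $\Psi$ is bounded in $H^1$ by \eqref{e:Psi}. The responses to the harmonics of $v=-\sqw\omega t$ therefore sum, uniformly in $H^1\times\mathbb R$, to a periodic solution. It has $y=\frac4\pi\omega^{-3/2}S_\omega(\omega t)$, where
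\[
S_\omega(\theta)=-\omega^{3/2}\sum\tfrac1n\im\big(P(n\omega)e^{in\theta}\big).
\]
As $\omega\to\infty$, $S_\omega$ converges in $C^1$ to
\[
S(\theta)=\sum n^{-5/2}\sin(n\theta+\pi/4).
\]
All these functions change sign under a shift by $\pi$.

\emph{Two properties of $S$.} First, by convexity of $x^{-5/2}$,
\begin{align*}
0<S(0)&\le\tfrac1{\sqrt2}\Big(1+3^{-5/2}+\tfrac12\int_4^\infty x^{-5/2}dx\Big)<0.782,\\
S(\pi/4)&=1-5^{-5/2}+9^{-5/2}-\dots>0.982.
\end{align*}
Hence $p=S(0)/S(\pi/4)$ lies in $(0,\frac45)$.

Second, $(in)^{-1/2}=\frac1\pi\int_0^\infty\mu^{-1/2}(\mu+in)^{-1}d\mu$ and Fubini's theorem give $S'=-\frac14\int_0^\infty\mu^{-1/2}\xi_\mu\,d\mu$, where $\xi_\mu$ is the periodic solution of $\xi'+\mu\xi=\sqw$. On $(0,\pi)$ one has $\mu\xi_\mu=1-2e^{-\mu\theta}/(1+e^{-\mu\pi})$. Thus
\[
\gamma(\theta):=-S''(\theta)=\frac12\int_0^\infty\frac{e^{-\mu\theta}}{1+e^{-\mu\pi}}\frac{d\mu}{\sqrt\mu}
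\]
is positive and decreasing on $(0,\pi)$.

\emph{Switching conditions.} The $C^1$ function $Y=S-pS(\cdot+\frac\pi4)$ vanishes at $0$ and $\pi$, and
\[
-Y''(\theta)=\begin{cases}\gamma(\theta)-p\gamma(\theta+\frac\pi4),&0<\theta<\frac{3\pi}4,\\[2pt]\gamma(\theta)+p\gamma(\theta-\frac{3\pi}4),&\frac{3\pi}4<\theta<\pi.\end{cases}
\]
Both expressions are positive, so $Y$ is strictly concave on $[0,\pi]$. Therefore $Y>0$ on $(0,\pi)$ and $Y'(0)>0>Y'(\pi)$.

Let $p_\omega=S_\omega(0)/S_\omega(\frac\pi4)$ and $Y_\omega=S_\omega-p_\omega S_\omega(\cdot+\frac\pi4)$. Then $Y_\omega$ vanishes at $0$ and $\pi$ and tends to $Y$ in $C^1$. For large $\omega$ it follows that $0<p_\omega<\frac45$ and that $Y_\omega$ has the sign of $\sin\theta$. Choose
\[
\sigma=\sqw\omega t,\qquad f=p_\omega\lambda_3\sqw(\omega t+\pi/4).
\]
Then $|f|<L$, and $\varphi$ is a triangular wave. The periodic response to $v=f-\lambda_3\sigma$ has $y=\frac4\pi\lambda_3\omega^{-3/2}Y_\omega(\omega t)$. Hence $\sigma\in\sign y$, and this response solves \eqref{e:u}, \eqref{e:w}.

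Since $y$ has the sign of $\sin\omega t$, its first Fourier coefficient is nonzero. Dividing it by $\cosh\sqrt{i\omega}$ gives that of $u(0,\cdot)$.
\end{proof}

\begin{rem}
Theorem~\ref{t:per} contradicts \cite[Theorem 3]{GOSP} whenever $L<\lambda_3\le\frac54L$. This range contains the values $\lambda_3=2.5$, $L=2.01$ of the simulations in \cite{GOSP}, although the disturbance simulated there is a different one. The oscillations constructed here are small and fast.
\end{rem}

\section{TRACKING CONTROL DESIGN}
\label{s:pos}

The controller is kept, and its relay gain is raised to
\begin{equation}
\lambda_3\ge\tfrac53L.
\label{e:new}
\end{equation}
For $t>0$, consider the energy
\[
E=\tfrac12\|z\|^2+\tfrac12\lambda_2y^2+\lambda_3|y|.
\]
Since $\dot y=0$ almost everywhere on $\{y=0\}$, one has $\frac d{dt}|y|=\sigma\dot y$. The energy identity for \eqref{e:z} then gives
\begin{equation}
\dot E=-a(z)+f\dot y.
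\label{e:Edot}
\end{equation}
The right-hand side has no definite sign, so its two terms are compared over whole intervals between zeros of $y$.

\subsection{Dissipation between switchings}

\begin{lemm}\label{l:key}
Let \eqref{e:PI} and \eqref{e:new} hold, and put $\kappa=0.995$. If $0<t_1<t_2<\infty$ and $y$ has no zero in $(t_1,t_2)$, then
\[
\int_{t_1}^{t_2}f\dot y\,dt\le L|y(t_2)-y(t_1)|+\kappa\int_{t_1}^{t_2}a(z)\,dt.
\]
\end{lemm}

\begin{proof}
Shift the interval to $(0,T)$; all integrals are taken over it. By the symmetry $(u,\delta,f)\mapsto-(u,\delta,f)$, assume $y>0$. Then $w\le f-\frac53L$, and $|f|\le L$ gives
\begin{equation}
\kappa w\le f-\tfrac53L+\tfrac83(1-\kappa)L\le f-1.653L.
\label{e:wb}
\end{equation}
Let $f_0$ be the mean of $f$, $g=f-f_0$ and $F(t)=\int_0^tg$, so that $F(0)=F(T)=0$. As $|f_0|\le L$, it suffices to prove $\int g\dot y\le\kappa\int a(z)$.

\emph{The phase of $G$.} Take $\omega=\pi/T$ and $b=\sqrt{2\omega}$. Then
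\[
\frac1G=k+\frac b2\,\frac{(\sinh b-\sin b)+i(\sinh b+\sin b)}{\cosh b+\cos b}.
\]
The imaginary part is positive. It does not exceed the real part, because $k\ge1$ and $\cosh b+\cos b\ge2+b^4/12\ge b$. Hence
\[
G=R(1-i\tau),\qquad R>0,\quad0<\tau\le1.
\]

\emph{A test function.} Let $m=\langle z,\Psi\rangle$. By \eqref{e:z} and \eqref{e:Psi},
\[
\dot m=Gw-a(z,\Psi),\qquad\dot y=i\omega m+a(z,\Psi).
\]
For a complex Lipschitz function $\zeta(t)$ vanishing at $0$ and $T$, multiply the second identity by $\dot\zeta$ and integrate $m\dot\zeta$ by parts:
\begin{equation}
\int(\dot y\dot\zeta+i\omega Gw\zeta)=\int a(z,\Psi)(\dot\zeta+i\omega\zeta).
\label{e:test}
\end{equation}
Choose
\[
\zeta=(1+i\tau)F+\frac{2iL}\omega\sin\omega t,\qquad Z=\re\big[(\dot\zeta+i\omega\zeta)\Psi\big].
\]
Since $G(1+i\tau)$ is real, the real part of \eqref{e:test} reads
\begin{equation}
\int g\dot y=2LR\int w\sin\omega t+\int a(z,Z).
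\label{e:real}
\end{equation}

To estimate $Z$, put $Q=\int\big(|\dot\zeta|^2+\omega\im(\overline\zeta\dot\zeta)\big)$. For $c\in\mathbb C$, write $c\zeta=\zeta_1+i\zeta_2$ with $\zeta_1,\zeta_2$ real. Wirtinger's inequality $\omega^2\int\zeta_2^2\le\int\dot\zeta_2^2$ gives
\begin{align*}
\int\big(\re[c(\dot\zeta+i\omega\zeta)]\big)^2&=\int(\dot\zeta_1-\omega\zeta_2)^2\\
&\le\int(\dot\zeta_1^2+\dot\zeta_2^2-2\omega\dot\zeta_1\zeta_2)\\
&=|c|^2Q.
\end{align*}
Taking $c=\Psi'(x)$ and $c=\Psi(1)$, and using \eqref{e:Psi}, one obtains $\int a(Z)\le RQ$. Young's inequality in \eqref{e:real} thus yields
\begin{gather*}
\int g\dot y\le\kappa\int a(z)+\frac R{4\kappa}J,\\
J=Q+8L\int\kappa w\sin\omega t.
\end{gather*}

\emph{The sign of $J$.} Since $\int gF=0$,
\[
Q=(1+\tau^2)\!\int\! g^2+2L^2T+4L\!\int\! g(\tau\cos\omega t-\sin\omega t).
\]
Now use \eqref{e:wb}, $\int g^2\le T(L^2-f_0^2)$, $\int\cos\omega t=0$ and $\int\sin\omega t=2T/\pi$:
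\begin{align*}
\frac JT&\le4L^2+\Big(\frac8\pi Lf_0-2f_0^2\Big)-\frac{16}\pi\,1.653L^2\\
&\quad+\frac{4L}T\int f(\tau\cos\omega t+\sin\omega t).
\end{align*}
The bracket is at most $8L^2/\pi^2$. The last integral is at most $L\sqrt{1+\tau^2}\,2T/\pi\le2\sqrt2LT/\pi$. Therefore
\[
\frac JT\le\frac{16L^2}\pi\Big(\frac\pi4+\frac1{2\pi}+\frac1{\sqrt2}-1.653\Big)\le0,
\]
because the three positive terms add up to less than $1.652$.
\end{proof}

\subsection{Exponential tracking}

\begin{thm}\label{t:main}
Let $\lambda_1\ge D_n/D_m$, $\lambda_2>0$ and $\lambda_3\ge\frac53L$. There are $C,\alpha>0$, depending only on the plant parameters and the gains, such that every solution of \eqref{e:orig}, for every disturbance with $|\dot\varphi|\le L$, satisfies
\begin{align}
E(t)&\le8e^{-2\alpha(t-s)}E(s),&&0<s\le t,\label{e:Edec}\\
\Gamma(t)&\le C\big(\Gamma(0)+\Gamma(0)^{1/6}\big)e^{-\alpha t},&&t\ge0.\label{e:Gdec}
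\end{align}
In particular, the origin is globally asymptotically stable, and the output tracking error decays exponentially.
\end{thm}

\begin{proof}
\emph{Boundedness.} Let $0<s<t$. Sum Lemma~\ref{l:key} over the at most countably many components of the open set $\{y\ne0\}\cap(s,t)$. The function $y$ vanishes at all their endpoints other than $s$ and $t$, and $\dot y=0$ almost everywhere on $\{y=0\}$. Hence
\[
\int_s^tf\dot y\le L|y(s)|+L|y(t)|+\kappa\int_s^ta(z).
\]
Since $L|y|\le\frac35E$, integration of \eqref{e:Edot} gives
\begin{equation}
\tfrac25E(t)+(1-\kappa)\int_s^ta(z)\le\tfrac85E(s).
\label{e:bound}
\end{equation}

\emph{Decay.} Let $W=y\delta-\frac k2y^2$. By \eqref{e:flux}, $|W|\le CE$. By \eqref{e:flux}, \eqref{e:poin} and $\lambda_3-L\ge\frac25\lambda_3$,
\begin{align*}
\dot W&=\dot y\langle z,1\rangle+yw\\
&\le\sqrt2\,a(z)-\lambda_2y^2-(\lambda_3-L)|y|\le2a(z)-\tfrac25E.
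\end{align*}
Together with \eqref{e:bound}, this gives $\int_s^tE\le C_1E(s)$ for a constant $C_1>0$. Also $E(t)\le4E(t')$ for all $t'\in[s,t]$ by \eqref{e:bound}, so
\[
(t-s)E(t)\le4C_1E(s).
\]
Thus $E$ is at least halved over every interval of length $8C_1$, and grows by a factor of at most $4$ over a shorter one. This is \eqref{e:Edec} with $2\alpha=\ln2/(8C_1)$. By \eqref{e:flux}, $\Gamma^2+\max_xu^2\le CE$, so the state and the output error decay as well.

\emph{Dependence on the initial state.} Let $\Gamma_0=\Gamma(0)$. From \eqref{e:u} and \eqref{e:w},
\[
\tfrac12\tfrac d{dt}\big(\lambda_2\|u\|^2+\delta^2\big)\le-\lambda_2y^2+2\lambda_3|\delta|,
\]
whence
\begin{equation}
\Gamma(t)+\|y\|_{L^2(0,t)}\le C(\Gamma_0+t).
\label{e:short}
\end{equation}
For $0<t\le1$ this gives $\|w\|_{L^2(0,t)}\le C(\Gamma_0+\sqrt t)$. By \eqref{e:smooth} and \eqref{e:flux},
\[
\|z(\cdot,t)\|+|y(t)|\le C\big(\Gamma_0/t+\sqrt t\big).
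\]
If $\Gamma_0=0$, then $E(s)\to0$ as $s\to0$, and the solution vanishes by \eqref{e:Edec}. Otherwise take $t_0=\min\{1,\Gamma_0^{2/3}\}$, so that $E(t_0)\le C(\Gamma_0^2+\Gamma_0^{1/3})$. Then \eqref{e:Gdec} follows from \eqref{e:Edec} for $t\ge t_0$, and from \eqref{e:short} for $t\le t_0$.
\end{proof}

\begin{rem}
Theorem~\ref{t:main} is weaker than the statement of \cite{GOSP} in two respects: it requires a larger ratio $\lambda_3/L$, and the prefactor in \eqref{e:Gdec} is nonlinear. Theorems~\ref{t:per} and~\ref{t:lin} show that a change of each kind is necessary. The values $\frac53$ and $\frac16$ are not claimed to be optimal.
\end{rem}

\section{CONCLUSIONS}
\label{s:con}

For the heat equation under boundary PI control with an integrated relay, the condition $\lambda_3>L$ does not guarantee tracking. Under the PI tuning \eqref{e:PI}, a Lipschitz disturbance can sustain an oscillation whenever $0<\lambda_3\le\frac54L$. For $\lambda_3\ge\frac53L$, heat dissipation outweighs the work of the disturbance between any two consecutive switchings, and exponential tracking follows from the energy balance. The exact threshold between these ratios remains open. Motion planning with uncertain parameters, which adds a distributed source to the error dynamics, has not been treated here.

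\end{document}
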